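# Concavity, Convexity and Lipschitz Properties Characterize the Long-Run Value Functions of zs-POSGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-based solvers for 2-player zero-sum partially observable stochastic games (zs-POSGs) rest on three properties of the optimal value function: it is concave in one player's marginal, convex in the other's, and Lipschitz continuous. We prove that this list is complete. Every function of the joint distribution of two private histories that has these properties is exactly the long-run (uniform) value function of a *finite* zs-POSG, whose size depends only on the number of histories. The same holds over all finite information structures at once if one adds that information never hurts. Games with rational data yield exactly those functions that are also limit-computable. We further determine all the ways in which value iteration can fail to converge: after normalization, its limit sets are exactly the nonempty compact connected sets of such functions. As a by-product, a linear program gives the tightest bound that can be deduced from HSVI's stored tuples.

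## 1 Introduction

Planning under partial observability depends on knowing the shape of the optimal value function $V^*$. For POMDPs this shape is convexity [17]. For zs-POSGs, Wiggers et al. [18] showed that $V^*$ is concave and convex along two families of slices of the occupancy space. Delage, Buffet and Dibangoye [4] added Lipschitz continuity and derived an HSVI solver from the three properties (see also [5, 7]). A further property could give tighter bounds, so it matters whether one is still missing.

One line of work gives converses for games that grow with the target function. The results of Mertens and Zamir [12, 13] imply that continuous concave-convex functions can be *approximated* by values of repeated games, with no bound on action sets or rewards. Lehrer and Rosenberg [10] characterize the value of information in one-shot games for partitions. De Meyer, Lehrer and Rosenberg [6] do so for independent information and leave the dependent case open. Pęski [15] and Gensbittel, Pęski and Renault [9] compare dependent information structures through garblings.

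A zs-POSG of fixed size, however, has finitely many parameters, and one expects its values to be far more constrained. They are when states and actions are observed: average values converge, and their limit is algebraic if the data are rational [2]. With hidden states, it is known that long-run values cannot be approximated by an algorithm [11] and may fail to exist [19]. These results do not say which functions, or which kinds of divergence, can occur.

We answer both questions in three steps. First, we show that the best bound deducible from HSVI's tuples is itself the value of a one-shot game. This settles the dependent case of [6] for finite information structures and bounded payoffs (Sec. 3). Second, and this is the main result, we build a zs-POSG of fixed size whose values follow any prescribed, slowly varying sequence of admissible functions as the horizon grows (Sec. 4). Third, we deduce the characterizations (Sec. 5).

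## 2 Background

Note: $x^+$ is the componentwise positive part of $x$, and $\mathbf 1$ is the all-ones vector.

A zs-POSG consists of finite sets $\mathcal S,\mathcal A^1,\mathcal A^2,\mathcal Z^1,\mathcal Z^2$ of states, actions and observations, a kernel $P^{z^1,z^2}_{a^1,a^2}(s'|s)$, and a reward $r(s,a^1,a^2)$. Player 1 (she) maximizes and Player 2 (he) minimizes. Players remember their own actions and observations, and see nothing else.

### 2.1 Occupancy States and Long-Run Values

We fix a finite set $X$ and consider games with $X\subseteq\mathcal S$. An *occupancy state* is a finitely supported function $o:X\times\mathbb N\times\mathbb N\to\mathbb R_+$. If $o$ has mass 1, it defines a subgame: $(s,i,j)$ is drawn from $o$, Player 1 is told $i$, Player 2 is told $j$, and play starts in $s$. These are the full occupancy states of [4], with private histories numbered. We write $\mathcal O_n$ for those of mass 1 with $i,j\le n$.

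Let $V^*_H(o)$ be the value of this subgame for the sum of $H$ rewards, and let $v_H=V^*_H/H$. Functions of $o$ are extended to all masses by positive homogeneity.

We call $f$ the *uniform value* of the game if, for every $o$ of mass 1 and every $\epsilon>0$, each player has one strategy that guarantees the average reward $f(o)$, up to $\epsilon$, for all large $H$. Then $v_H\to f$, and normalized discounted values also tend to $f$.

### 2.2 Concavity, Convexity and Lipschitz Properties

For nonnegative vectors $x,y$ and nonnegative matrices $Q,Y$, let

$$(xo)(s,i,j)=x_i\,o(s,i,j),\qquad (Qo)(s,c,j)=\sum_i Q(c,i)\,o(s,i,j),$$

$$(oy)(s,i,j)=o(s,i,j)\,y_j,\qquad (oY)(s,i,d)=\sum_j o(s,i,j)\,Y(j,d).$$

Thus $x$ changes Player 1's marginal term and keeps her conditional term. We call $Q$ a *garbling* if $\sum_cQ(c,i)=1$ for all $i$, and $Y$ a garbling if $Y\mathbf 1=\mathbf 1$.

**Definition 1.** A positively homogeneous function $f$ is *admissible* if, for all $o,o'$:

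- **(CC)** $x\mapsto f(xo)$ is concave and $y\mapsto f(oy)$ is convex;
- **(L)** $f(o)-f(o')\le\|(o-o')^+\|_1$;
- **(M)** $f(Qo)\le f(o)\le f(oY)$ for all garblings $Q,Y$.

The set of admissible functions is denoted $\mathcal F$.

Condition (L) is Lipschitz continuity, normalized for payoffs in $[0,1]$. It implies $0\le f(o)\le\|o\|_1$. The normalization loses nothing. A function that is Lipschitz on states of mass 1 has a $C$-Lipschitz homogeneous extension $f$ for some integer $C\geq 1$, and then

$$o\mapsto\big(f(o)+C\|o\|_1\big)/(2C) \tag{1}$$

satisfies (L).

We use the distance $d(f,f')=\sum_{n\ge1}2^{-n}\max_{\mathcal O_n}|f-f'|$. For bounded families with a common Lipschitz constant, convergence in $d$ is the same as pointwise convergence.

### 2.3 Introducing One-Shot Games

A *one-shot game* is a function $g:X\times A\times B\to[0,1]$ with $A,B$ finite. Its value is

$$\mathrm{val}_g(o)=\max_{\beta^1}\min_{\beta^2}\sum_{s,i,j,a,b}o(s,i,j)\,\beta^1(a|i)\,\beta^2(b|j)\,g(s,a,b).$$

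The game is *Boolean* if its payoffs are 0 or 1. The next three lemmas are standard (cf. [4, 9, 18]).

**Lemma 1** (Proof in App. A). *Every $\mathrm{val}_g$ is admissible, and so is every $v_H$ when rewards lie in $[0,1]$. The space $(\mathcal F,d)$ is compact.*

**Lemma 2** (Proof in App. A). *For every one-shot game $g$ and integer $N\ge1$, some Boolean game has the same value function as $\lfloor Ng\rfloor/N$.*

The third lemma provides history-by-history guarantees that are common to all games close to $f$.

**Lemma 3** (Proof in App. A). *Let $f\in\mathcal F$ and $o\in\mathcal O_n$. There are numbers $\overline\nu(i)\ge0$ and $\underline\nu(j)\le1$, each family having mean $f(o)$ under $o$, such that for every one-shot game $g$ and every $\epsilon\ge0$:*

1. *if $\mathrm{val}_g\le f+\epsilon$ on $\mathcal O_n$, some $\beta^2$ ensures $\mathbb E[g(s,a,b)\mid i]\le\overline\nu(i)+\epsilon$ for all $i$ and $a$;*
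2. *if $\mathrm{val}_g\ge f-\epsilon$ on $\mathcal O_n$, some $\beta^1$ ensures $\mathbb E[g(s,a,b)\mid j]\ge\underline\nu(j)-\epsilon$ for all $j$ and $b$.*

## 3 Properties and Approximations of Admissible Functions

### 3.1 Tightest Bounding Approximations

A *tuple* $\langle u,\nu\rangle$ consists of a nonzero occupancy state $u$ and a vector $\nu$ indexed by Player 2's histories in $u$. It is *valid* for $f$ if $f(uy)\ge\nu\cdot y$ for all $y\ge0$. It is *tight* if, in addition, $\nu\cdot\mathbf 1=f(u)$. HSVI's lower bound stores valid tuples. Upper bounds are symmetric.

For a finite nonempty bag $\mathcal B=\{\langle u_t,\nu_t\rangle\}_t$, define

$$\underline V_{\mathcal B}(o)=\max_{(Q_t),(Y_t)}\ \sum_t\Big[\nu_t\cdot(Y_t\mathbf 1)-\big\|(u_tY_t-Q_to)^+\big\|_1\Big]. \tag{2}$$

Here $Q_t\ge0$ maps Player 1's histories in $o$ to hers in $u_t$, subject to $\sum_{t,c}Q_t(c,i)=1$ for all $i$. The matrix $Y_t\ge0$ maps Player 2's histories in $u_t$ to his in $o$. This is a linear program of polynomial size.

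**Theorem 1** (Proof in App. B). *Assume that the tuples of $\mathcal B$ are valid for some admissible function. Then $\underline V_{\mathcal B}$ is the least admissible function for which they are valid, and it is the value function of a one-shot game.*

No better lower bound can therefore be deduced from the bag. The bound of [4] corresponds to using one tuple in (2), with $Q_t$ the identity and $Y_t$ the diagonal matrix that matches Player 2's marginals. The pairing of two garblings in (2) follows the formulas of [15, 9].

### 3.2 A Converse for One-Shot Games

In [4], $V^*$ is viewed as a function of a distribution $\sigma$ over fixed finite sets of histories $\Theta^1\times\Theta^2$. To cover this view, take $X=\Theta^1\times\Theta^2$ and let $o_\sigma((i,j),i,j)=\sigma(i,j)$, all other entries being zero.

**Theorem 2** (Proof in App. B).

1. *The value functions of Boolean games are dense in $\mathcal F$.*
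2. *Every $f\in\mathcal F$ is the value function of a one-shot game with payoffs in $[0,1]$, if infinite action sets are allowed.*
3. *If a positively homogeneous $F$ on $\mathbb R_+^{\Theta^1\times\Theta^2}$ satisfies (CC) and (L), then some $f\in\mathcal F$ has $f(o_\sigma)=F(\sigma)$ for all $\sigma$.*

## 4 A Finite zs-POSG for Every Admissible Function

We now remove the large action sets. Fix a rational $\eta\in(0,1]$.

**Theorem 3.** *Let $f_1,f_2,\ldots\in\mathcal F$ satisfy $d(f_k,f_{k+1})\to0$. There is a finite zs-POSG with rewards in $[-\eta,1+2\eta]$ such that:*

1. *$d(v_H,f_{\kappa(H)})\to0$, where $\kappa$ is nondecreasing and takes every large integer value;*
2. *if $f_k\to f$, then $f$ is the uniform value of the game.*

*The sets of states, actions and observations depend only on $X$. The sequence $(f_k)$ enters through one real parameter of the transition kernel.*

*If $f_k=\mathrm{val}_{g_k}$ for a computable sequence of Boolean games, then 1 and 2 also hold for some finite zs-POSG with rational data.*

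By Theorem 2, we can fix Boolean games $g_k$ with $d(\mathrm{val}_{g_k},f_k)\to0$. Player 1 will repeatedly execute a program that outputs a row of some $g_k$, and Player 2 will pick a column. The state cannot hold the program's memory, so her execution is checked statistically.

The check adapts Freivalds' equality test [8], which Condon and Lipton [3] applied to counter machines. Storing an infinite word in a transition probability is also a known device [1, 16]. Three more things are needed here. The check must leave no bias in the value, it must not reveal the chosen row, and the horizon must determine $k$.

Set $q=\eta^2/6$ and $p=q^4$.

### 4.1 Machines

A *machine* has $R$ real registers and a finite directed multigraph with a start node. Every node has an outgoing edge. Each edge carries:

- an increment $e\in\mathbb R^R$ with $\|e\|_1\le4$;
- a set of registers that it *tests*;
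- a tag among `silent`, `count`, `offer` and `end`.

An `offer` edge also carries a vector in $\{0,1\}^X$. An `end` edge tests all registers and leads to the start node.

A *run* is a path from the start node whose last edge is its only `end` edge. Registers start at 0. Each edge adds its increment, after which the content of each tested register is recorded as a *residual* and reset to 0. Residuals never prevent an edge from being taken.

A run is *sound* if all its residuals lie in $(-1,1)$. Its *defect* is

$$D=\prod_{\text{residuals }x}\frac{q^{x}+q^{-x}}2\ \ge1 .$$

A run *displays row $a$ of $g_k$* if its non-silent edges are, in order: $k$ `count` edges, one `offer` edge carrying $g_k(\cdot,a,b)$ for each column $b=1,2,\dots$, and the `end` edge.

**Lemma 4** (Proof in App. C.1). *There exist a machine, increasing lengths $L_\ell$ with $L_{\ell+1}/L_\ell\to2$, and integers $k_\ell\to\infty$ with $k_{\ell+1}-k_\ell\in\{0,1\}$, such that:*

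1. *every sound run has length $L_\ell$ for some $\ell$ and displays a row of $g_{k_\ell}$;*
2. *for all large $\ell$, the rows of $g_{k_\ell}$ are displayed by sound runs of length $L_\ell$ that share one tag sequence and one defect $D_\ell$, and $D_\ell\to1$.*

*The machine depends only on $X$, except for one real number $\xi$ in one increment. If $(g_k)$ is computable, some machine with integer increments satisfies 1 and 2.*

### 4.2 The Game

The game proceeds in *rounds* until it reaches one of four absorbing states. A state $s\in X$ marks the beginning of a round, and $s$ is remembered throughout.

**Start of a round.** The machine is at its start node. A *main ticket* and a *veto ticket* are alive, and a bit $z$ is undefined. As part of the first transition, chance secretly draws a mode:

- *pay*, with probability $1/(1+\eta)$, in which case $\varsigma=0\in\mathbb R^R$;
- *audit*, with probability $\eta/(1+\eta)$, in which case $\varsigma$ is uniform in $\{-1,1\}^R$.

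**Each step.** Player 1 picks an edge leaving the current node, an illegal choice being replaced by a fixed legal one. Let $e$ be its increment. Player 2 picks *hold* or *lift*, and also *take* or *pass*.

1. The reward is 1 if Player 2 has held at every step of this round, including this one. Otherwise it is $-\eta$.
2. A live main ticket survives with probability $q^{4+\varsigma\cdot e}$. Independently, a live veto ticket survives with probability $p^{12}$.
3. In audit mode, the signs of the tested registers are then redrawn.
4. If the edge offers $\alpha$, Player 2 takes, and $z$ is undefined, then $z$ becomes $\alpha(s)$.
5. Player 2 observes the tag. Player 1 observes nothing.

**After an `end` edge.** If $z$ is undefined, it is set to 1. The round is *vetoed* if Player 2 held throughout.

- If the round is vetoed and the veto ticket is alive, play is absorbed with reward 0 per step.
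- If it is not vetoed and the main ticket is alive, play is absorbed. The reward per step is $(1+\eta)z+\eta^2$ in pay mode and $-\eta$ in audit mode.
- Otherwise play returns to $s$.

Register contents are not stored, so the game is finite. Its data are rational when all increments are integers.

**Lemma 5** (Proof in App. C.2). *Consider a round that follows a run of length $L$ and defect $D$. If vetoed, it absorbs with probability $p^{12L}$. Otherwise it absorbs with probability $p^L/(1+\eta)$ in pay mode and $\eta Dp^L/(1+\eta)$ in audit mode, hence at least $p^L$ in total. In this second case, the mean absorbing reward $\rho$ satisfies*

$$z-(D-1)\le\rho\le z,\qquad\text{and}\qquad\rho\le0\ \text{ if the run is not sound.}$$

### 4.3 Guarantees and Convergence

The veto ties the length of rounds to the horizon. Rounds much longer than $\log H$ almost never pay in time, while Player 2 can profitably veto much shorter ones. The next two lemmas quantify this.

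Fix $f\in\mathcal F$, $o\in\mathcal O_n$ and $\epsilon>0$. Call $\ell$ *good* if the runs of Lemma 4(2) exist, $D_\ell\le1+\epsilon$, and $|\mathrm{val}_{g_{k_\ell}}-f|\le\epsilon$ on $\mathcal O_n$.

**Lemma 6** (Proof in App. C.3). *Let $\ell_1\le\ell_2\le\cdots$ be good. Player 1 has a strategy that guarantees, for every $H$, an average reward of at least*

$$f(o)-2\epsilon-\sum_{t\le H}p^{12L_{\ell_t}}-\frac{2Lp^{-L}}H,\qquad\text{where }L=L_{\ell_H}.$$

**Lemma 7** (Proof in App. C.3). *Let $\Lambda_0\ge1$ be an integer and let $\Lambda_1\in(\Lambda_0,\infty]$. Assume that every $\ell$ with $\Lambda_0<L_\ell\le\Lambda_1$ is good. Player 2 has a strategy that guarantees, for every $H$, an average reward of at most*

$$f(o)+\epsilon+3Hp^{\Lambda_1}+\frac{\Lambda_0\,(p^{-12\Lambda_0/\eta}+1)}H .$$

*Proof of Theorem 3.* Let $h=\log_{1/p}H$, so that $p^h=1/H$. For large $H$, let $\ell(H)$ be the largest $\ell$ with $L_\ell\le h/2$. Then $L_{\ell(H)}\ge h/6$ for large $H$, and so

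$$p^{12L_{\ell(H)}}\le H^{-2},\qquad p^{-L_{\ell(H)}}\le\sqrt H. \tag{3}$$

Set $\kappa(H)=k_{\ell(H)}$. This function is nondecreasing and unbounded, and its increments are eventually at most 1.

*Part 1.* Fix $o\in\mathcal O_n$ and $\epsilon>0$. Take $f=f_{\kappa(H)}$, $\Lambda_0=\lfloor\eta h/24\rfloor$ and $\Lambda_1=2h$.

The indices $\ell$ with $\Lambda_0<L_\ell\le\Lambda_1$ include $\ell(H)$. Since $L_\ell$ grows geometrically, they lie within a bounded distance of $\ell(H)$, so $|k_\ell-\kappa(H)|$ is bounded too. As $d(f_k,f_{k+1})\to0$ and $d(\mathrm{val}_{g_k},f_k)\to0$, they are all good when $H$ is large.

Apply Lemma 6 to the constant sequence $\ell(H)$, using (3). Apply Lemma 7, using $p^{\Lambda_1}=H^{-2}$ and $p^{-12\Lambda_0/\eta}\le\sqrt H$. Together they give

$$|v_H(o)-f_{\kappa(H)}(o)|\le2\epsilon+O(h/\sqrt H).$$

The difference thus tends to 0 pointwise, hence in $d$.

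*Part 2.* Fix $o$ and $\epsilon$, and take $f=\lim f_k$. Every large $\ell$ is now good.

Player 2 uses Lemma 7 with a fixed large $\Lambda_0$ and $\Lambda_1=\infty$. He guarantees $f(o)+\epsilon+O(1/H)$.

Player 1 uses Lemma 6 with $\ell_t=\ell(t+t_0)$, for a fixed large $t_0\ge1/\epsilon$. By (3), the sum is at most $\sum_{t\ge1}(t+t_0)^{-2}\le\epsilon$, and the last term tends to 0. She guarantees $f(o)-4\epsilon$ for all large $H$.

Neither strategy depends on $H$. The claims on size and rationality follow from Lemma 4. ∎

## 5 Consequences

**Corollary 1** (Proof in App. D). *For a function $f$ on the occupancy states of mass 1, the following are equivalent:*

1. *$f$ is Lipschitz in 1-norm and satisfies (CC) and (M);*
2. *$f=\lim v_H$ for some finite zs-POSG;*
3. *$f$ is the uniform value of some finite zs-POSG.*

*For a function $F$ on $\Delta(\Theta^1\times\Theta^2)$, with values taken at $o_\sigma$, the same equivalence holds without (M).*

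The last sentence is the exact converse of the three properties used in [4].

Call $f$ *limit-computable* if some computable rational-valued $\varphi$ satisfies $\varphi(o,k)\to f(o)$ for every rational $o$ of mass 1.

**Corollary 2** (Proof in App. D). *The uniform values of finite zs-POSGs with rational data are exactly the limit-computable functions that satisfy condition 1 of Corollary 1. The same holds for limits of $v_H$.*

**Corollary 3** (Proof in App. D). *Up to a positive affine change of rewards, the limit sets of the sequences $(v_H)$ of finite zs-POSGs are exactly the nonempty compact connected subsets of $\mathcal F$. Moreover, for one finite zs-POSG with rational data, the limit set is all of $\mathcal F$.*

Ziliotto [19] showed that $(v_H)$ can have several limit points. By Corollary 3, value iteration on one fixed game returns infinitely often arbitrarily close to every admissible function. Any property of that game's $v_H$ that is preserved under limits is therefore a consequence of (CC), (L) and (M).

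## 6 Discussion

We have shown that the properties behind HSVI for zs-POSGs, together with the fact that information never hurts, describe long-run value functions exactly. This remains true among games of one fixed size. Program (2) extracts all that these properties yield from a bag of tuples.

The results have three limits. They describe $V^*$ on occupancy states supported by $X$, and not on the auxiliary states. The function $\kappa$ grows extremely slowly, so a small game with a moderate horizon may still have useful structure. The rewards in Theorem 3 exceed $[0,1]$ by an arbitrarily small margin, and we do not know whether this margin can be removed.

Future work includes evaluating (2) inside HSVI, and finding the corresponding characterization when actions or rewards are observed.

## Appendix A. Background

*Proof of Lemma 1.* We have

$$\mathrm{val}_g(xo)=\min_{\beta^2}\sum_ix_i\max_a\sum_{s,j,b}o(s,i,j)\,\beta^2(b|j)\,g(s,a,b).$$

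This is concave in $x$, and convexity in $y$ is symmetric. For fixed decision rules, the payoff is linear in $o$ with coefficients in $[0,1]$, which gives (L). Players can garble their own histories before acting, which gives (M).

By Kuhn's theorem, $v_H$ is the value of the one-shot game whose actions are the pure $H$-step strategies. Finally, the three conditions are preserved by pointwise limits, and (L) gives boundedness and equicontinuity. Compactness follows from the Arzelà–Ascoli theorem on each $\mathcal O_n$. ∎

*Proof of Lemma 2.* Let the players also pick $a',b'\in\{0,\dots,N-1\}$. Pay 1 if $(a'+b')\bmod N<\lfloor Ng(s,a,b)\rfloor$, and 0 otherwise. By drawing the extra component uniformly, either player makes the expected payoff equal to $\lfloor Ng\rfloor/N$. ∎

*Proof of Lemma 3.* Discard histories of zero mass, and let $o^1,o^2$ be the marginals of $o$. The concave function $x\mapsto f(xo)$ has a supergradient $\mu$ at the interior point $\mathbf 1$. By homogeneity, $\mu\cdot\mathbf 1=f(o)$ and $f(xo)\le\mu\cdot x$ for all $x\ge0$. Unit vectors $x$ show that $\mu\ge0$. Set $\overline\nu(i)=\mu_i/o^1(i)$.

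Consider the finite game in which Player 1 picks a pair $(i,a)$, Player 2 picks a decision rule, and the payoff is

$$o^1(i)\,\big(\mathbb E[g(s,a,b)\mid i]-\overline\nu(i)-\epsilon\big).$$

Its value is the maximum over probability vectors $x$ of $\mathrm{val}_g(xo)-\mu\cdot x-\epsilon\|xo\|_1$. This is at most 0, so an optimal $\beta^2$ proves part 1.

Symmetrically, a subgradient of $y\mapsto f(oy)$ gives a tight tuple $\langle o,\nu\rangle$. Unit vectors $y$ show that $\nu_j\le o^2(j)$. Set $\underline\nu(j)=\nu_j/o^2(j)$ and argue in the same way. ∎

## Appendix B. Properties and Approximations of Admissible Functions

*Proof of Theorem 1.* Let $I_t$ be the set of Player 1's histories in $u_t$, and let

$$W_t=\Big\{w\in[0,1]^{X\times I_t}:\ \sum_{s,c}u_t(s,c,d)\,w(s,c)\ge\nu_t(d)\ \text{ for all }d\Big\}.$$

By validity and (L), $\nu_t(d)$ is at most the mass of $d$ in $u_t$. Hence this polytope contains $\mathbf 1$.

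Define a one-shot game $G$ as follows. Player 1 picks a pair $(t,c)$ with $c\in I_t$. Player 2 picks a vertex $w_t$ of each $W_t$. The payoff is $w_t(s,c)$.

A decision rule of Player 1 is a family $(Q_t)$ as in (2). It guarantees

$$\sum_{t,j}\ \min_{w\in W_t}\ (Q_to)(\cdot,\cdot,j)\cdot w.$$

For any vector $m$, linear programming duality gives

$$\min_{w\in W_t}m\cdot w=\max_{y\ge0}\Big[\nu_t\cdot y-\Big\|\Big(\sum_dy_d\,u_t(\cdot,\cdot,d)-m\Big)^+\Big\|_1\Big].$$

Using one $y$ for each $j$ as the columns of $Y_t$, we obtain $\mathrm{val}_G=\underline V_{\mathcal B}$. This function is admissible by Lemma 1. At the state $u_ty$, Player 1 can play $t$ together with her own history, which guarantees $\nu_t\cdot y$. So every tuple is valid for $\underline V_{\mathcal B}$.

Now let the tuples be valid for some $f\in\mathcal F$. Take a feasible point of (2), and set $x_t(i)=\sum_cQ_t(c,i)$ and $y_t=Y_t\mathbf 1$. Then $Q_to$ is obtained from $x_to$ by a garbling for Player 1, and $u_tY_t$ is obtained from $u_ty_t$ by a garbling for Player 2. Write $\delta_t=\|(u_tY_t-Q_to)^+\|_1$. Validity, (M), (L) and (M) again give

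$$\nu_t\cdot y_t\le f(u_ty_t)\le f(u_tY_t)\le f(Q_to)+\delta_t\le f(x_to)+\delta_t. \tag{4}$$

Since $\sum_tx_t=\mathbf 1$, concavity and homogeneity give $\sum_tf(x_to)\le f(o)$. Hence $\underline V_{\mathcal B}\le f$. ∎

*Proof of Theorem 2.* Let $u_1,u_2,\dots$ enumerate the nonzero rational occupancy states. Choose tight tuples $\langle u_t,\nu_t\rangle$ for $f$, as in App. A, and let $\mathcal B_k$ hold the first $k$ of them.

*Part 1.* We have $\underline V_{\mathcal B_k}\le f$, with equality at $u_1,\dots,u_k$. By (L), $\underline V_{\mathcal B_k}\to f$ pointwise. Lemma 2 makes these games Boolean with arbitrarily small error.

*Part 2.* Use $G$ with all indices $t$, and let Player 2 pick any point of $\prod_tW_t$. Player 1 can guarantee $\underline V_{\mathcal B_k}(o)$ for each $k$.

The game of each single tuple has value at most $f$. So Lemma 3 gives Player 2 a rule in that game which holds every history $i$ to $\overline\nu(i)$. For each $j$ and $t$, he plays the mean of this rule, which is a point of $W_t$. This guarantees $f(o)$.

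*Part 3.* Use the tuples $\langle o_{\tau_t},\nu_t\rangle$, where $\tau_t$ enumerates the nonzero rational points and $\nu_t$ is a subgradient of $y\mapsto F(\tau_ty)$ at $\mathbf 1$. Each $W_t$ again contains $\mathbf 1$. Hence $\underline V_{\mathcal B_k}$ is admissible and these tuples are valid for it.

Take $o=o_\sigma$. The marginals of $u_tY_t$ and $Q_to$ on $X$ are $\tau_ty_t$ and $x_t\sigma$. Taking marginals cannot increase the norm of a positive part. Thus (4) can be replaced by

$$\nu_t\cdot y_t\le F(\tau_ty_t)\le F(x_t\sigma)+\delta_t .$$

It follows that $\underline V_{\mathcal B_k}(o_\sigma)\le F(\sigma)$, with equality at $\tau_1,\dots,\tau_k$. The limit of the nondecreasing sequence $\underline V_{\mathcal B_k}$ is the required $f$. ∎

## Appendix C. A Finite zs-POSG for Every Admissible Function

### C.1 Machines

*Proof of Lemma 4.*

**Counters.** A counter program has finitely many counters in $\mathbb N$. It can increment a counter, branch nondeterministically, and branch on whether a counter is zero, decrementing it if not. Such programs simulate Turing machines with at most exponential slowdown [14].

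We translate them into machines. The zero branch on a counter $c$ is an edge that tests $c$. The nonzero branch uses an auxiliary register $c'$ and consists of:

- an edge that subtracts 1 from $c$;
- a loop that moves one unit from $c$ to $c'$, followed by a test of $c$;
- a loop that moves one unit from $c'$ to $c$, followed by a test of $c'$.

All residuals here are integers, so they vanish in a sound run. In the nonzero branch, this is possible exactly when $c\ge1$, and the net effect is then a decrement. Sound runs therefore execute the program faithfully, and every execution has such a translation with at most quadratic slowdown. The program rejects by entering a node that it cannot leave.

**Code.** Write the payoff tables of $g_1,g_2,\dots$ consecutively, in a self-delimiting code over the digits $\{1,2\}$. Let $\xi\in(0,1)$ have this word as its base-4 expansion. For every $m$, the fractional part of $4^m\xi$ lies in $[1/3,2/3]$.

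Let $k(m)$ be the number of complete tables within the first $m$ digits. Set $k_\ell=k(\log^*\ell)$, where $\log^*$ is the iterated logarithm. This sequence is unbounded and has increments 0 or 1.

**Phase one.** Set a counter $c_1$ to 1, then perform any number $\ell$ of passes, counting them. A pass has two parts:

- a loop that moves one unit from $c_1$ to $c_2$, followed by a test of $c_1$;
- a loop that subtracts 1 from $c_2$ and adds 2 to $c_1$, followed by a test of $c_2$.

Finally, empty $c_1$ with a loop and test it. In a sound run, the length $n_\ell$ of this phase is determined by $\ell$, increases with $\ell$, and equals $3\cdot2^\ell+O(\ell)$.

**Phase two.** Execute the following program.

1. Compute $m=\log^*\ell$. Guess $m'\in\{1,\dots,m\}$, set $N=m'4^{m+1}$, and guess $M\in\{0,\dots,N\}$.
2. To a dedicated register, add $\xi$ exactly $N$ times and $-1$ exactly $M$ times. Test this register.
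3. Read the $m$ base-4 digits of $\lfloor4^mM/N\rfloor$ as a prefix of the code. Reject if it holds no complete table. Otherwise let $g_k$ be its last complete table.
4. Guess a row of $g_k$ and display it, emptying all counters before the `end` edge.

Give each node of phase two an idle silent loop. Then add a *clock* register, which gains 1 on every edge of phase one and loses 1 on every edge of phase two, idle loops included. Only the `end` edge tests the clock. All increments have norm at most 4.

**Property 1.** In a sound run, the clock forces the length $L_\ell=2n_\ell$. Step 2 forces $|N\xi-M|<1$, so $|4^m\xi-4^mM/N|<1/4$. These two numbers then have the same integer part. Step 3 thus reads the true digits, and the run displays a row of $g_{k_\ell}$.

**Property 2.** Dirichlet's approximation theorem, applied to $4^{m+1}\xi$, gives $m'\le m$ and $M$ with $|N\xi-M|<1/m$. Use this pair for every row. It produces the only residual that may be nonzero, so the defects coincide and tend to 1.

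Computing $m$ and emptying the counter $\ell$ take time polynomial in $\ell$. The other operations take time bounded by a fixed tower of exponentials in $m=\log^*\ell$, which is at most $\ell$ for large $\ell$. Without idling, phase two therefore has at most $T=\mathrm{poly}(\ell)$ edges.

For large $\ell$ we have $T^2\le n_\ell$. Idle so that the `end` edge is at position $n_\ell$ of phase two, and the earlier non-silent edges are at positions $T,2T,\dots$. All rows then have the same tag sequence.

**Computable case.** Take a Turing machine that prints the code, at most one digit per step. Remove $N$, $M$ and the dedicated register. In step 3, read what this Turing machine prints in its first $m$ steps, and define $k(m)$ accordingly. The rest of the proof is unchanged, with $D_\ell=1$. ∎

### C.2 The Game

*Proof of Lemma 5.* The veto ticket survives with probability $p^{12L}$. In pay mode, the main ticket survives with probability $q^{4L}=p^L$.

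In audit mode, cut the timeline of each register at its tests. Each segment has its own independent uniform sign, and its increments add up to its residual. Averaging the product of the factors $q^{4+\varsigma\cdot e}$ over these signs gives $p^LD$. This proves the stated probabilities. Hence

$$\rho=\frac{(1+\eta)z+\eta^2-\eta^2D}{1+\eta D},\qquad z-\rho=(D-1)\,\frac{\eta(z+\eta)}{1+\eta D}\in[0,D-1].$$

If the run is not sound, then $D\ge1/(2q)=3/\eta^2$, and the numerator of $\rho$ is at most 0. ∎

### C.3 Guarantees

It suffices to check each guarantee against pure strategies, which we extend arbitrarily beyond the horizon. Fix $(s,i,j)$ and the players' private draws. Observations before absorption do not depend on modes, signs or tickets. So the actions that will be played as long as there is no absorption are determined in advance. Each successive round, if reached, absorbs according to Lemma 5.

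*Proof of Lemma 6.* For each $k$ of the form $k_{\ell_t}$, Player 1 draws a row $a_k$ from the rule of Lemma 3(2). In round $t$, she follows the run of Lemma 4(2) of length $L_{\ell_t}$ that displays the row drawn for $k_{\ell_t}$.

Condition on $j$. Tags, lengths and defects do not depend on $s$, $i$ or the rows. Neither, then, do Player 2's actions, nor the law of the round and mode of absorption. In each round he takes a fixed column or none, so $\mathbb E[z\mid j]\ge\underline\nu(j)-\epsilon$.

Each of the first $H$ steps is of one of four kinds.

- *After absorption by a main ticket.* The mean reward is at least $\underline\nu(j)-2\epsilon$, by Lemma 5.
- *After absorption by a veto ticket.* The reward is $0\ge\underline\nu(j)-1$. This has probability at most $\sum_{t\le H}p^{12L_{\ell_t}}$.
- *In a vetoed round.* The reward is $1\ge\underline\nu(j)$.
- *In a round that is not vetoed.* The reward is at least $\underline\nu(j)-2$.

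Among the first $H$ rounds, each one that is not vetoed has at most $L$ steps and absorbs with probability at least $p^L$. The expected number of steps of the fourth kind is thus at most $Lp^{-L}$. Summing over steps and averaging over $j$ gives the bound. ∎

*Proof of Lemma 7.* For each $k=k_\ell$ with $\ell$ good, Player 2 draws a column $b_k$ from the rule of Lemma 3(1). For all other $k\ge0$ he sets $b_k=1$.

In every round, he holds during the first $\Lambda_0$ steps and lifts afterwards. If he has seen $k$ `count` tags so far in the round, he takes exactly when he has seen $b_k-1$ `offer` tags. Consequently, a round is vetoed if and only if its length is at most $\Lambda_0$, and a run that displays row $a$ of $g_k$ yields $z=g_k(s,a,b_k)$.

Condition on $i$. Player 1's pure strategy is a fixed path in the machine. The round and mode of absorption are therefore independent of $s$, $j$ and the columns. Put $c=\overline\nu(i)+\epsilon\ge0$.

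*Steps after absorption.* There are four cases.

- A veto ticket gives reward $0\le c$.
- The main ticket of an unsound run gives mean reward at most $0\le c$.
- A sound run with length in $(\Lambda_0,\Lambda_1]$ displays a row of $g_{k_\ell}$ with $\ell$ good. It gives mean reward at most $\mathbb E[z\mid i]\le c$.
- A longer sound run gives a negative reward in audit mode, and at most 3 in pay mode. The probability that such a run absorbs in pay mode before time $H$ is at most $Hp^{\Lambda_1}$.

In expectation, these steps contribute at most $H(c+3Hp^{\Lambda_1})$.

*Steps before absorption.* A round earns at most $\Lambda_0$ in total. It earns at most 0 once it has lasted $2\Lambda_0/\eta$ steps. A shorter complete round absorbs with probability at least

$$\min\big(p^{12\Lambda_0},\,p^{2\Lambda_0/\eta}\big)\ge p^{12\Lambda_0/\eta}.$$

The expected number of such rounds is therefore at most $p^{-12\Lambda_0/\eta}$. At most one further round is cut by the horizon. These steps contribute at most $\Lambda_0(p^{-12\Lambda_0/\eta}+1)$.

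Dividing by $H$ and averaging over $i$ gives the bound. ∎

## Appendix D. Consequences

*Proof of Corollary 1.* Condition 3 implies condition 2. Condition 2 implies condition 1 by Lemma 1, after rescaling the rewards. Given condition 1, normalize $f$ by (1), apply Theorem 3 to the constant sequence, and undo the normalization in the rewards. This gives condition 3.

For $F$, necessity follows by restriction to the states $o_\sigma$. For sufficiency, normalize $F$ and extend it by Theorem 2(3) before applying Theorem 3. ∎

*Proof of Corollary 2.* With rational data, $v_H(o)$ is computable by linear programming, so its limit is limit-computable.

Conversely, normalize $f$ by (1), which preserves limit-computability. Enumerate the rational states of mass 1 as $o_1,o_2,\dots$ and the Boolean games as $G_1,G_2,\dots$. Let $g_k$ be the first minimizer, among $G_1,\dots,G_k$, of

$$\sum_{t\le k}2^{-t}\min\big(1,\ |\mathrm{val}_G(o_t)-\varphi(o_t,k)|\big).$$

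The sequence $(g_k)$ is computable. For a fixed $G$, this sum tends to $\sum_t2^{-t}|\mathrm{val}_G(o_t)-f(o_t)|$, which Theorem 2(1) makes arbitrarily small for a suitable $G$. Hence the minimum tends to 0. It follows that $\mathrm{val}_{g_k}\to f$ at every $o_t$, and then everywhere by (L). The rational case of Theorem 3 concludes. ∎

*Proof of Corollary 3.* With rewards in $[0,1]$, we have $v_H\in\mathcal F$ and $d(v_H,v_{H+1})\le1/(H+1)$. In a compact metric space, a sequence with vanishing steps has a nonempty compact connected limit set.

Conversely, let $K\subseteq\mathcal F$ be nonempty, compact and connected. Any two points of $K$ are joined by a finite chain in $K$ with steps at most $1/n$. For $n=1,2,\dots$, extend the current sequence by such a chain passing through a finite $1/n$-net of $K$. The resulting sequence has vanishing steps and limit set $K$. Theorem 3(1) gives a game with the same limit set.

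For the last claim, computably list the Boolean games as $G_1,G_2,\dots$, each one infinitely often. For $0\le t<n$, consider playing $G_n$ and $G_{n+1}$ simultaneously with weights $1-t/n$ and $t/n$. The value of this game is the same combination of $\mathrm{val}_{G_n}$ and $\mathrm{val}_{G_{n+1}}$. Lemma 2 with $N=n$ makes it Boolean without changing its value.

Ordered by $n$ and then $t$, these games form a computable sequence whose value functions have vanishing steps. By Theorem 2(1), their limit set is $\mathcal F$. The rational case of Theorem 3 concludes. ∎
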